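# Progress Rate in Noisy Genetic Programming with I.I.D. Bounded Mutations: a Formula for Every $\lambda$, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider genetic programming without crossover, with i.i.d. bounded mutation effects and additive Gaussian noise. For every law of the effects and every number $\lambda$ of evaluations per generation, we determine the best long-run progress rate of any algorithm, up to polylogarithmic factors. This rate is reached by accepting mutations provisionally and rolling back at many time scales. It is also reached asymptotically without knowledge of the law, under a global non-regression guarantee for released programs. Schemes which accept single mutations irrevocably can be polynomially slower.

## 1 Introduction

**Noisy genetic programming** improves a program by random mutations whose effects can only be estimated. Hoock and Teytaud [8, 9] validate each mutation by a Bernstein race [15]. In [9] they define the progress rate as the inverse of the time needed to find one good mutation, and use it to choose the population size. They analyze one family of algorithms, assume that all good mutations have the same effect, and prove only termination when nothing is known in advance. We address the question behind their work: how fast can fitness grow, whatever the algorithm, and how does this depend on $\lambda$?

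**Progress rate** theory mostly computes the speed of given strategies on given functions [3, 4]; see also [14] for a model of noisy selection. Limits on parallel speed-up are known without noise [6, 13], and resampling turns noise-free algorithms into noise-tolerant ones [1]. Bandit theory gives nearly optimal ways of finding one good mutation [7, 10]. However, repeating an optimal search for one mutation need not give optimal progress.

**Search on random trees** is the natural setting for repeated mutations. It was studied with exact observations by Karp and Pearl [11], Aldous [2] and Pemantle [16]. With noise, one evaluation carries information on every mutation in the ancestry of a program, so the problem does not split into separate tests.

**Our main result** concerns i.i.d. effects in $[-1,1]$ and standard Gaussian noise. We define an explicit quantity $\Gamma_\lambda$ from truncated moments of the mutation law (Eq. 2). We prove that the optimal fitness gain per generation $v_\lambda$ satisfies

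$$\Gamma_\lambda/L^2\ \lesssim\ v_\lambda\ \lesssim\ \Gamma_\lambda L^4,\qquad L=\log_2(8\lambda/\Gamma_\lambda),$$

with absolute constants and no regularity assumption on the law. The upper bound covers all populations, archives, resampling rules and races.

**Borrowed ideas.** Backtracking under noise appears in [5], and checks at nested time scales in [18]. The truncated moments resemble those of Pruitt [17]. Exponential potentials and moving barriers are classical for random walks, and changing the law of one arm is classical for bandits [12].

## 2 Framework and notations

We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Also, $x_\pm=\max(\pm x,0)$, and $\mathbb E[Y;E]=\mathbb E[Y1_E]$.

Let $X$ be a random variable in $[-1,1]$ with $\mathbb P(X>0)>0$. Initially there is one program, of fitness $0$. A child of a program $x$ has fitness $f(x)$ plus a fresh copy of $X$. The *depth* of a program is its number of mutations. An evaluation of $x$ returns $f(x)$ plus a fresh standard Gaussian variable.

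In each *generation*, an algorithm chooses at most $\lambda$ operations, using all earlier observations and its own randomness. An operation takes any program existing at the start of the generation. It either evaluates that program, or creates and evaluates a child of it. After $n$ generations the algorithm outputs an existing program $x_n$. The **optimal progress rate** is

$$v_\lambda=\limsup_{n\to\infty}\ \sup_{\text{algorithms}}\ \mathbb Ef(x_n)/n .$$

Any algorithm can be run one operation at a time. Thus $v_1$ is the best gain per evaluation over all population sizes, and $v_\lambda/v_1$ is the parallel speed-up.

**The formula.** The next definitions apply to any $X$ in $[-2,1]$. For a resolution $0<s\le1$, let $U_s=\min(X,s)1_{X\ge-s}$ and

$$m(s)=\mathbb EU_s,\quad V(s)=\mathbb EU_s^2,\quad H(s)=\mathbb E[X^{-2};X<-s],\quad J(s)=\mathbb E[X;X>s],$$

$$D(s)=m(s)+\frac{V(s)}{4s},\qquad C(s)=1+H(s)+\frac{|m(s)|}{s^3}+\frac{V(s)}{s^4}.$$

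Informally, $C(s)$ is the number of evaluations per mutation needed to follow a lineage at resolution $s$. The gain from large mutations is $J(s)$, and the gain from accumulating small ones is $D(s)$. We set

$$\Phi(X)=\sup_{0<s\le1}\frac{\max\{J(s),D(s)\}}{C(s)},\tag{1}$$

$$\Gamma_\lambda=\inf_{0\le\gamma\le1}\big(\gamma+\lambda\,\Phi(X-\gamma)\big).\tag{2}$$

Taking $\gamma=1$ gives $\Gamma_\lambda\le1$. Moreover $\Gamma_\lambda>0$: if $\mathbb P(X>2s)>0$, then $\Phi(X-\gamma)\ge s\,\mathbb P(X>2s)/(1+3s^{-2})$ for all $\gamma\le s$.

The variable $X-\gamma$ is the effect of a mutation on the *penalized fitness* $f_\gamma=f-\gamma\cdot\mathrm{depth}$. Since depths are known, evaluating $f$ and evaluating $f_\gamma$ are equivalent.

**Properties of the formula.** Let $D^*(s)=\mathbb E[Xe^{X/s};X\le s]$.

- *Property 1. If $s'\le s$, then $C(s')\le1+H(s)+|m(s)|/s'^3+3V(s)/s'^4$. In particular $C(s/k)\le3k^4C(s)$ for $k\geq1$.*
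- *Property 2. $J(s)\le s^2C(s)$, $D(s)\le s^3C(s)$ and $D^*(s)\le2s^3C(s)$.*
- *Property 3. If $\Phi(X)\ge\varphi>0$, there is a power of two $s\le1$ with $\max\{J(s),D^*(s)\}\gtrsim\varphi C(s)$.*

**Proof:** Pointwise comparison gives $H(s')\le H(s)+V(s)/s'^4$, $V(s')\le V(s)$ and $|m(s')-m(s)|\le V(s)/s'$. This proves Property 1. Property 2 follows from $J(s)\le\mathbb P(X>s)\le V(s)/s^2$ and from $xe^{x/s}\le x+2x^2/s$ on $[-s,s]$.

For Property 3, take $r$ with $\max\{J(r),D(r)\}\ge\varphi C(r)/2$. If the maximum is $J(r)$, round $r$ down to a power of two and use Property 1. Otherwise put $E=m(r)+V(r)/(2r)$. Since $D(r)>0$,

$$D(r)\le E\le r^3C(r),\qquad |m(r)|\le E,\qquad V(r)\le4rE .$$

Let $k_0=3+\ln(r^3C(r)/E)$, and choose $k\in[k_0,2k_0)$ so that $s=r/k$ is a power of two. Property 1 gives $C(s)\lesssim(1+k_0^4e^{-k_0})C(r)\lesssim C(r)$.

We have $xe^{x/s}\ge x+x^2/(2r)$ on $[-r,s]$, and $|x|e^{x/s}\le e^{-k}r^3x^{-2}$ for $x<-r$. Hence

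$$D^*(s)+\tfrac32J(s)\ge E-e^{-k}r^3C(r)\ge E/2\gtrsim\varphi C(s).\qquad\square$$

**The algorithm.** Alg. 1 keeps one parent between epochs. Its race only discards clearly harmful children, and the surviving child is not validated. A block of $2^k$ steps is undone if it shows a significant regression. Longer blocks are tested more precisely.

```
Parameters: powers of two γ, s; integers N, I, K, M, w, ℓ.

Compare(x,y,a):   evaluate x and y afresh, ⌈4ℓ/a²⌉ times each;
                  return (average of y) − (average of x).
Compare_γ(x,y,a): return Compare(x,y,a) − γ(depth(y) − depth(x)).

Step(x):
  create N children of x
  for i = 1,...,I, with a = 2^(1−i)/3:
    discard each remaining child y with Compare_γ(x,y,a) < −2a
  return the first remaining child, or x if there is none

Block_k(x):
  y ← Step(x) if k = 0, otherwise Block_{k−1}(Block_{k−1}(x))
  a ← 2^((K−k)/2) s/8
  return x if Compare_γ(x,y,a) < −2a, otherwise y

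Epoch (repeated forever), with parent x:
  run w trials in lockstep; each starts at x
    and applies Block_K M times in succession
  compute Compare(x,y,s/16) for the endpoint y of each trial
  if the largest value is at least s/4, make that y the parent
```

**Algorithm 1:** Genetic programming with rollback. A batch of $E$ simultaneous operations takes $\lceil E/\lambda\rceil$ generations.

## 3 Optimal progress rate

Throughout, $L=\log_2(8\lambda/\Gamma_\lambda)$. We prove the upper bound (Section 3.1), show that Alg. 1 nearly attains it (Section 3.2), and remove the tuning (Section 3.3).

### 3.1 A limit for all algorithms

**Theorem 1: upper bound.** *For every $X$ as in Section 2 and every $\lambda\ge1$, $v_\lambda\lesssim\Gamma_\lambda L^4$.*

For a function $g$, the *$g$-score* of a program is the sum of $g(X_e)$ over its mutations $e$, where $X_e$ is the effect of $e$. We will bound fitness by a sum of scores, each controlled by the following lemma.

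**Lemma 1: selection at one resolution.** *Let the effects have the law of $X\in[-2,1]$. Let $0<u\le s\le4$ and $0<\varepsilon\le1$. Let $g$ vanish outside $[-s,s]$, with $|g|\le u$ and $xg(x)\ge0$. Put*

$$h=(1-\varepsilon)g_++\varepsilon u\,(e^{g/u}-1),$$

*and assume $\mathbb E[h(X)e^{X/s}]\le0$. For any sequential algorithm with $T\ge1+s^{-2}$ operations, the expected $g$-score of the output is $\lesssim T(\varepsilon us^2L+e^{-L})$.*

**Proof:** Let $t=\lfloor1/(32s^2L)\rfloor$. Append $t+1\le T$ evaluations of the output. Draw all effects in advance on the infinite tree of potential programs.

A mutation $e$ becomes *heavy* when the algorithm chooses the $(t+1)$-th evaluation in the subtree below $e$, before seeing its result. Order heavy mutations by that time, with ancestors first in case of ties. They form a growing subtree, which finally contains the output. Its leaves have disjoint subtrees, so there are at most $2T/(t+1)\le64Ts^2L$ of them.

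*A potential.* Let $S$ denote the $g$-score, and $S^*$ its maximum on the current heavy tree, root included. Set

$$\Psi=S^*+\varepsilon u\sum_{\text{leaves }x}e^{-(S^*-S(x))/u}.$$

Suppose $e$ is added below $x$. Let $d_e=S^*-S(x)\ge0$ just before, and write $g=g(X_e)$. If $x$ was a leaf, $\Psi$ increases by at most

$$(g-d_e)_++\varepsilon ue^{-(d_e-g)_+/u}-\varepsilon ue^{-d_e/u}\ \le\ e^{-d_e/u}h(X_e).$$

Here we used $y_++ue^{-y_-/u}\le ue^{y/u}$ with $y=g-d_e$, and $(g-d_e)_+\le g_+e^{-d_e/u}$, which holds since $g\le u$. If $x$ was not a leaf, there is one more leaf and an extra increase of at most $\varepsilon u$. Initially the root is the only leaf. Therefore

$$S(\text{output})\le64\,T\varepsilon us^2L+\sum_{e\text{ heavy}}e^{-d_e/u}h(X_e).\tag{3}$$

*The law of a heavy mutation.* Fix $e$. Condition on the algorithm's randomness, on all other effects, and on the observations made before $e$ becomes heavy. This determines $d_e$, because no earlier heavy program lies below $e$.

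Exactly $t$ of these observations involve $X_e$. After subtraction of the other effects, their sum is $Z_e=tX_e+W_e$, where $W_e$ is the sum of their noises. By Bayes' formula, the conditional law of $X_e$ is the law of $X$ reweighted by $\exp(Z_ex-tx^2/2)$.

If $|Z_e|\le1/(2s)$, this exponent is at most $|x|/s$ in absolute value on $[-s,s]$. Since $xh(x)\ge0$, the hypothesis then makes the conditional mean of $h(X_e)$ nonpositive.

If $|Z_e|>1/(2s)$ and $h(X_e)\ne0$, then $|W_e|>1/(4s)$. Given that $e$ is created, the first $t$ noises in its subtree are i.i.d. Gaussian (complete them with fresh ones if necessary). So this event has conditional probability at most $2e^{-L}$.

At most $T$ mutations are created, and $h\le8$. The sum in Eq. 3 thus has expectation at most $16Te^{-L}$. $\square$

**Proof of Theorem 1:** Let $\varphi=2\Gamma_\lambda/\lambda$, and choose $\gamma\le2\Gamma_\lambda$ in $[0,1]$ with $\Phi(X-\gamma)\le\varphi$. After $n$ generations all depths are at most $n$, so $f(x_n)\le\gamma n+f_\gamma(x_n)$. It suffices to prove $\mathbb Ef_\gamma(x_n)\lesssim T\varphi L^4$ for large $T=\lambda n$. From now on $X$ denotes the penalized effect, so that $\Phi(X)\le\varphi$.

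Let $b=(K_0L\varphi)^{1/3}$, with $K_0$ a large absolute constant. If $b\ge1$, the bound $f_\gamma\le T$ is enough. Assume $b<1$, and let $q_j=2^jb$ for $j\geq0$. There are at most $L$ indices with $q_j<2$, and $e^{-L}\le\varphi$.

*Step 1: small effects.* Let

$$P=\mathbb E[Xe^{2X/b};0<X\le b],\qquad Q=\mathbb E[|X|e^{2X/b};-b\le X<0].$$

Choose $\alpha,\beta\in[0,1]$ with $\alpha Q=\beta P=\min(P,Q)$. Let $g_0(x)$ be $\alpha x$ on $[-b,0]$, $\beta x$ on $[0,b]$, and $0$ elsewhere.

We have $b(e^{g_0(x)/b}-1)\le g_0(x)e^{x/b}$ and $\mathbb E[g_0(X)e^{2X/b}]=0$. So Lemma 1 applies with $u=s=b$ and $\varepsilon=1$. The expected $g_0$-score is $\lesssim T\varphi L^2$.

*Step 2: the remaining effects.* Write $x=g_0(x)+\sum_jp_j(x)-\sum_in_i(x)$, over indices with $q_j<1$ and $q_i<2$, where

$$p_j(x)=x1_{q_j<x\le2q_j}+1_{j=0}(1-\beta)x1_{0<x\le b},$$

$$n_i(x)=|x|1_{-2q_i\le x<-q_i}+1_{i=0}(1-\alpha)|x|1_{-b\le x<0}.$$

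Define

$$c_{ij}=\frac{\mathbb E\min(n_i(X),q_j)}{q_j\max(q_i,q_j)^2},\qquad B_j=1+\sum_ic_{ij}.$$

We claim that, for $K_0$ large enough and with a constant independent of $K_0$,

$$\mathbb Ep_j(X)\lesssim\varphi B_j.\tag{4}$$

Put $\Delta=P-Q$ and $A=(1-\alpha)\mathbb E[|X|;-b\le X<0]$, so that $A\ge\Delta_-$. Put $A_j=A+\mathbb E[|X|;-q_j\le X<-b]$. The definition of $c_{ij}$ gives

$$B_j\ge1+H(q_j)+A_j/q_j^3,\qquad q_j^3B_j\ge b^3B_0.\tag{5}$$

Let $\Delta'=\mathbb E[Xe^{4X/b};|X|\le b]\ge\Delta$. For $|x|\le b/20$ we have $xe^{4x/b}\le x+5x^2/b$. Using $\Phi(X)\le\varphi$ and Property 1,

$$\Delta'\le D(b/20)+e^4J(b/20)\lesssim\varphi C(b).$$

On $[-b,b]$, both $x(e^{4x/b}-e^{2x/b})$ and $x(e^{2x/b}-1)$ are $\asymp x^2/b$. Consequently

$$\big|\mathbb E[X;|X|\le b]\big|+\mathbb E[X^2;|X|\le b]/b\ \lesssim\ |\Delta|+(\Delta'-\Delta)\ \lesssim\ \varphi C(b)+A.$$

Since also $J(b)\le\varphi C(b)$, we get $|m(q_j)|+V(q_j)/q_j\lesssim\varphi C(b)+A_j$. By Eq. 5,

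$$C(q_j)\lesssim B_j+\varphi C(b)/q_j^3.$$

For $j=0$ the last term is at most $C(b)/K_0$, so $C(b)\lesssim B_0$ when $K_0$ is large. The second part of Eq. 5 then gives $C(q_j)\lesssim B_j$ for all $j$. Finally, $\mathbb Ep_j(X)\le J(q_j)+1_{j=0}\Delta_+\lesssim\varphi C(q_j)$. This proves Eq. 4.

*Step 3: pairing gains with losses.* Let

$$g_{ij}=\frac{c_{ij}}{B_j}\,p_j-\frac1L\min(n_i,q_j).$$

As there are at most $L$ indices $j$,

$$x\le g_0(x)+\sum_jp_j(x)/B_j+\sum_{i,j}g_{ij}(x).$$

The $(p_j/B_j)$-score is at most the sum of $p_j(X_e)/B_j$ over all created mutations. By Eq. 4, its expectation is $\lesssim T\varphi$.

For $g_{ij}$ we may assume $\mathbb E(g_{ij})_+>0$, since otherwise its score is nonpositive. Take

$$u=2q_j,\qquad s=2\max(q_i,q_j),\qquad\varepsilon=4e^2\,\mathbb E(g_{ij})_+/\mathbb E(g_{ij})_-.$$

By Eq. 4, $\varepsilon us^2=32e^2L\,\mathbb Ep_j/B_j\lesssim L\varphi$. As $us^2\ge K_0L\varphi$, we have $\varepsilon\le1$ for $K_0$ large. Moreover,

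$$h(x)e^{x/s}\le2e\,g_{ij}(x)_+-\frac{\varepsilon}{2e}\,g_{ij}(x)_-,$$

and the right side has mean zero. By Lemma 1, the expected $g_{ij}$-score is $\lesssim T\varphi L^2$. Summing over at most $L^2$ pairs completes the proof. $\square$

### 3.2 Rollback with tuned parameters

**Theorem 2: lower bound.** *For every $X$ as in Section 2 and every $\lambda\ge1$, some choice of parameters gives Alg. 1 a progress rate $\gtrsim\Gamma_\lambda/L^2$, almost surely and in expectation.*

The error of `Compare(x,y,a)` exceeds $a$ in absolute value with probability at most $2e^{-\ell}$. We first study the *clipped* algorithm, in which each such error is clipped to $[-a,a]$. There, a rejection implies that the penalized gain is below $-a$, and a non-rejection implies that it is at least $-3a$.

The laws of effects and errors do not depend on the current program. Hence the gains of disjoint calls are independent.

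**Lemma 2: gain of one trial.** *In the clipped algorithm, let $s\xi$ be the penalized gain of `Step`, and let $U=\min(\xi,1)1_{\xi\ge-1}$. Assume that:*

- *$\mathbb E[\xi^{-2};\xi<-1]+|\mathbb EU|+\mathbb EU^2\le\varepsilon$;*
- *with probability at least $1/4$, `Step` returns a child and $\xi\ge-1/16$;*
- *$g:=\max\{\mathbb E[\xi;\xi>1],\ \mathbb E[\xi e^\xi;\xi\le1]\}>0$.*

*Then there are $K$ and $M$, with $2^K\asymp\max(1,1/\varepsilon)$ and $M\lesssim1+1/g$, such that the following holds. If $R$ is the unpenalized gain of a trial, $n=2^KM$ and $\psi=\mathbb E[R;R\ge s/2]$, then*

$$\psi\gtrsim nsg,\qquad\psi+s\gtrsim\gamma n.\tag{6}$$

**Proof:** Let $\eta>0$ be a small absolute constant, and $K=\max\{0,\lfloor\log_2(\eta/\varepsilon)\rfloor\}$. If $K\ge1$, then $2^K\varepsilon\le\eta$. If $K=0$, the inductions and the sums over $k<K$ below are empty. The implicit constants in Steps 1 to 4 do not depend on $\eta$.

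First replace each $\xi$ by $\xi^\circ=\xi1_{\xi\le1}$; call this the truncated process. Let $Z_k$ and $Y_k$ be the penalized gains of `Block_k`, divided by $s$, before and after its test. Then $Z_0=\xi^\circ$, and $Z_{k+1}$ is a sum of two independent copies of $Y_k$. With $t_k=2^{(K-k)/2}/8$,

$$Y_k\ge-3t_k,\qquad\text{and either }Y_k=Z_k,\text{ or }Z_k<-t_k\text{ and }Y_k=0.\tag{7}$$

For $u\ge0$ put

$$a_k(u)=\mathbb E[Y_ke^{uY_k}],\quad b_k(u)=\mathbb Ee^{uY_k},\quad r_k(u)=\mathbb E[Y_k^2e^{uY_k}],\quad\mu(u)=\mathbb E[\xi^\circ e^{u\xi^\circ}].$$

The functions $a_k$ and $\mu$ are nondecreasing, and $b_k\le1+ua_k$.

*Step 1: lower bound on $a_k$.* Replacing a negative $z$ by $0$ increases $ze^{uz}$. Therefore

$$a_0\ge\mu,\qquad a_{k+1}\ge2a_kb_k.\tag{8}$$

If $a_k<0$ then $b_k\le1$, so $(a_k)_-\le2^k\mu_-$ by induction. Moreover,

$$\mu(u)_-\le\beta(u):=\varepsilon+\mathbb E[|\xi|e^{u\xi};\xi<-1].$$

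The function $\beta$ is nonincreasing. Since $\int_0^\infty u^2|x|e^{-u|x|}du=2/x^2$, we have $\int_0^2u^2\beta(u)\,du\lesssim\varepsilon$.

*Step 2: upper bounds.* Fix $u\in\{2,4\}$, and let

$$\rho(u)=\max\big\{\mathbb E[(\xi^\circ+8(\xi^\circ)^2)e^{u\xi^\circ}],\ \mu(u)_-\big\}\lesssim\varepsilon.$$

A rollback only concerns values $z<-1/8$, for which $z+8z^2>0$. Thus $E_k=a_k+8r_k$ satisfies $E_0\le\rho$ and $E_{k+1}\le2b_kE_k+16a_k^2$.

Let $W_k=\max(E_k,2^k\mu_-)\ge|a_k|$. Then $W_{k+1}\le2W_k(1+12W_k)$. For small $\eta$, induction gives $W_k\le2^{k+1}\rho$ for $k\le K$. Hence

$$|a_k(u)|+r_k(u)\lesssim2^k\rho(u)\lesssim2^k\varepsilon\qquad(u=2,4).\tag{9}$$

*Step 3: the normalizations stay near one.* We show that

$$\sum_{k<K}|1-b_k(2)|\lesssim\eta.\tag{10}$$

The terms with $b_k(2)>1$ are handled by $b_k(2)-1\le2a_k(2)$ and Eq. 9. For the others, let $\theta_k=2^{-(K-k)/2}$. Then

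$$1-b_k(2)=-\int_0^2a_k(u)\,du\le-\theta_k\mathbb EY_k+2^k\int_{\theta_k}^2\beta(u)\,du.$$

The integral terms sum to at most $2^{K+1}\int_0^2u^2\beta(u)\,du\lesssim\eta$.

By Eq. 7, $x=\theta_kY_k\ge-3/8$. For such $x$ we have $x(e^x-1)(2e^x-1)\ge0$, that is, $x\ge3xe^x-2xe^{2x}$. Taking expectations,

$$-\theta_k\mathbb EY_k\le3\cdot2^K\theta_k^3\beta(\theta_k)+2|a_k(2)|.$$

As $\beta$ is nonincreasing, $\sum_k\theta_k^3\beta(\theta_k)\lesssim\int_0^1u^2\beta(u)\,du$. Together with Eq. 9, this proves Eq. 10.

*Step 4: a marked step survives.* Let $Y'_0,\dots,Y'_{K-1}$ be independent, with the laws of $Y_0,\dots,Y_{K-1}$. The products $\prod_{k<j}e^{2Y'_k}/b_k(2)$ form a martingale of mean $1$. By Eqs. 9 and 10, its final second moment is $\prod_{k<K}b_k(4)/b_k(2)^2\le1+O(\eta)$.

By Kolmogorov's maximal inequality, it stays above $0.95$ with probability $1-O(\eta)$. On that event, for small $\eta$, every partial sum $\sum_{k<j}Y'_k$ is at least $-1/16$.

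Now return to the untruncated process, and mark step $i$ of `Block_K`. The other steps form $K$ disjoint sub-blocks, one at each level $k<K$. Let $F_i$ be the event that no other step has $\xi>1$, and that the partial sums of the gains of these sub-blocks, in order of level, are all at least $-1/16$.

The event $F_i$ is independent of step $i$. Since $\mathbb P(\xi>1)\le\varepsilon$, its probability is $1-O(\eta)\ge1/2$. If $F_i$ holds and $\xi_i\ge-1/16$, no block containing step $i$ is rolled back.

Let $sY$ and $\Lambda$ be the penalized gain and the increase in depth of `Block_K`. The events $F_i\cap\{\xi_i>1\}$ are disjoint, and $Y\ge\xi_i-1/16$ on each of them. Summing over $i$ gives

$$\mathbb E\Lambda\ge2^K/8,\qquad\mathbb E[Y;Y\ge1/2]\ge2^K\,\mathbb E[\xi;\xi>1]/4.\tag{11}$$

Fix $\eta$ so that the above holds and $\prod_{k<K}b_k(2)\ge1/2$. Let $c_1\le1$ be a small absolute constant, chosen below.

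*Step 5: large mutations dominate.* Suppose $\mathbb E[\xi;\xi>1]\ge c_1\mu(1)$. Take $M=1$, so that $R=sY+\gamma\Lambda$. Eq. 11 gives $\psi\gtrsim nsg$. Since $Y\ge-3/8$, it also gives $\psi\ge\mathbb ER-s/2\ge\gamma n/8-s$.

*Step 6: small mutations dominate.* Otherwise $g=\mu(1)>0$ and $\mathbb P(\xi>1)\le c_1g$. Put $d=\mu(2)\ge g$. For $x\le1$ and $u\in\{2,4\}$,

$$x(e^{ux}-e^x)+8x^2e^{ux}\lesssim x(e^{2x}-e^x),$$

so $\rho(u)\lesssim d$. Write $a=a_K(2)$ and $b=b_K(2)$. Eqs. 8 and 9 give

$$a\asymp2^Kd\lesssim1,\qquad a_K(4)+r_K(2)\lesssim a.$$

(For $K=0$, use $d\le e^2$.) Since $Y_K\ge-3/8$, we have $\mathbb EY_K\ge a-O(r_K(2))$. By Jensen's inequality, $e^{-O(a)}\le b\le1+2a$.

Let $S$ be a sum of $M'=\lceil2b/a\rceil\lesssim1/a$ independent copies of $Y_K$. Then

$$\mathbb E[(S-1)e^{2S}]=(M'a/b-1)\,b^{M'}\gtrsim1,\qquad\mathbb Ee^{4S}\le(1+4a_K(4))^{M'}\lesssim1.$$

As $(S-1)e^{2S}\le e^{3S}1_{S>1}$, Hölder's inequality gives $\mathbb P(S>1)\ge c_2$, for an absolute $c_2>0$ independent of $c_1$. These blocks contain $2^KM'\lesssim1/g$ steps. For small $c_1$, truncation therefore changes them with probability at most $c_2/2$.

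Take $M=M'+1$, so that $n\lesssim1/g$. Let $A_i$ be the event that the untruncated blocks other than the $i$-th have total penalized gain above $s$. It has probability at least $c_2/2$ and is independent of the increase in depth $\Lambda_i$ of block $i$.

If any $A_i$ holds, then $R\ge5s/8+\gamma\sum_j\Lambda_j$. Thus $\psi\gtrsim s\gtrsim nsg$, and

$$\psi\ge\gamma\sum_i\mathbb E[\Lambda_i1_{A_i}]\gtrsim\gamma n.\qquad\square$$

**Proof of Theorem 2:** Choose a power of two $\gamma\in(\Gamma_\lambda/4,\Gamma_\lambda/2]$, and put $\varphi=\gamma/\lambda$. By Eq. 2, $\Phi(X-\gamma)\ge\varphi$. From now on $X$ denotes the penalized effect. Property 3 gives a power of two $s$ with

$$G:=\max\{J(s),D^*(s)\}\gtrsim\varphi C(s).$$

By Property 2, $s^2\gtrsim\varphi$. Take $\ell$ to be a large constant multiple of $L$, rounded up.

*The race.* Call a child *mild* if its effect is at least $-s/16$. Let $I\ge0$ be the first number of rounds after which a survivor is mild with conditional probability at least $1/2$.

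A survivor of $i$ rounds has effect at least $-2^{1-i}$. Hence $2^{1-I}\ge s/16$, so $I\lesssim L$ and no child with effect at least $-s/48$ is discarded. By minimality of $I$, the expected cost of one child is

$$\lesssim1+\ell\sum_{i=1}^I4^i\,\mathbb P(-2^{2-i}\le X<-s/16)\ \lesssim\ \ell\,(1+H(s/16))\ \lesssim\ \ell\,C(s).$$

Let $\omega(x)$ be the survival probability of a child with effect $x$. Let $\pi=\mathbb E\omega(X)$, so that $\pi\ge\mathbb P(X>0)\ge G/e\gtrsim\varphi$. Take $N=\lceil1/\pi\rceil$ and $\kappa=\sum_{i=0}^{N-1}(1-\pi)^i\asymp N$.

The penalized gain of `Step` has law $\kappa\,\omega(x)\mathbb P(X\in dx)$, plus an atom at $0$. It returns a mild child with probability at least $\kappa\pi/2\ge1/4$.

Since $\omega=1$ on $[-s/48,1]$, weighting by $\omega$ changes $m(s)$ by at most $48V(s)/s$. It preserves $J$, does not decrease $D^*$, and does not increase $H$ or $V$. So Lemma 2 applies with

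$$\varepsilon=cs^2,\quad\text{where }c=50\kappa C(s),\qquad\text{and}\qquad sg\ge\kappa G\gtrsim c\varphi.$$

Take $K,M,n,\psi$ from that lemma, and $w=\lceil\lambda/c\rceil$. Then $K\lesssim L$ and $2^{-K}s^{-2}\lesssim c$.

*Length of an epoch.* In one trial, the races cost $O(n\ell c)$ evaluations in expectation. The tests at level $k$ cost $O\big(n2^{-k}(1+\ell\,2^{k-K}s^{-2})\big)=O(n\ell c)$, and so does the final comparison. A trial has $O(nL)$ successive batches. The expected number of generations is therefore

$$\lesssim nL+wnL^2c/\lambda\ \lesssim\ nL^2\max(1,c/\lambda).\tag{12}$$

*Gain of an epoch.* The clipped epoch never decreases fitness. If the best trial gains $R\ge s/2$, the epoch gains at least $R-s/8\ge3R/4$.

Let $p=\mathbb P(R\ge s/2)$ for one trial. The expected maximum of $w$ copies of $R1_{R\ge s/2}$ is always at least $\psi$. It is at least $w\psi(1-p)^{w-1}\ge w\psi/e$ if $wp\le1$, and at least $s/4$ otherwise. So the expected gain is

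$$\gtrsim\max\{\psi,\min(w\psi,s)\}.$$

By Eq. 6, $\psi\gtrsim nc\gamma/\lambda$. If $\lambda>c$, then $w\psi\gtrsim\gamma n$, and the second part of Eq. 6 shows that the gain is $\gtrsim\gamma n$. In all cases it is $\gtrsim\gamma n\max(1,c/\lambda)$. With Eq. 12, the ratio of expected gain to expected length is $\gtrsim\gamma/L^2$.

*Removing the clipping.* All of $N,2^K,M,w,1/s$ are $O(1/\varphi)$. So there is $B=\varphi^{-O(1)}$, independent of $\ell$, such that an epoch has at most $B$ comparisons, absolute gain at most $B$, and length at most $\ell B$.

The real and clipped epochs differ with probability at most $2Be^{-\ell}$. For $\ell$ a large enough multiple of $L$, the expected gain and length change by at most a factor two. Epochs are i.i.d. and bounded, so the renewal-reward theorem concludes. $\square$

### 3.3 Unknown mutation law

An algorithm may maintain a *release*, its currently recommended program. We require non-regression of releases, as [9] does for parents.

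**Theorem 3: non-regression without tuning.** *Let $0<\delta<1$. There is an algorithm, depending only on $\lambda$ and $\delta$, such that for every $X$ as in Section 2:*

- *with probability at least $1-\delta$, every new release is strictly fitter than the previous one;*
- *almost surely, the release $x_n$ at generation $n$ satisfies $\liminf_n f(x_n)/n\gtrsim\Gamma_\lambda/L^2$.*

**Proof:** Enumerate the countably many parameter choices of Alg. 1, and let $\sigma_i$ be the progress rate of choice $i$. Each choice has a known bound on its epoch length. Call $i$ *eligible* in phase $j$ if both $i$ and this bound are at most $j$. Phase $j$, skipped if no choice is eligible, proceeds as follows.

1. Run each eligible choice for $j^6$ generations from the release, and evaluate its last parent once.
2. Run the choice with the best evaluation for $j^8$ generations from the release.
3. Evaluate its last parent and the release once each. Release that parent if the difference exceeds $2\sqrt{\ln(2j^2/\delta)}$.

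A program which is not strictly fitter passes the last test with probability at most $\delta/(2j^2)$. Summing over $j$ gives the first claim.

The absolute gain of an epoch is at most its length. For an eligible choice, the variables $\text{gain}-\sigma_i\cdot\text{length}$ are thus i.i.d., centered, and bounded by $2j$. By Hoeffding's maximal inequality, a run of $n$ generations gains $\sigma_in+O(j^2\sqrt n)$, except with probability $2e^{-j^2/2}$. A single evaluation errs by more than $j$ with at most the same probability.

By the Borel–Cantelli lemma, almost surely every late phase selects a rate within $O(1/j)$ of the best eligible one. It then gains $(\sup_i\sigma_i-o(1))j^8$ and passes the release test. Phase $j$ lasts $(1+o(1))j^8$ generations, a vanishing fraction of the elapsed time. Hence $\liminf_nf(x_n)/n\ge\sup_i\sigma_i$, and Theorem 2 applies. $\square$

## 4 Examples

We report no experiments, but evaluate Eq. 2 on three laws. Let $0<q\le2^{-8}$ and $0<p\le1/4$. Laws A and B both satisfy the assumption of [9], with the same frequency and size of good mutations.

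| Law of $X$ | $\Gamma_\lambda$, up to constants |
|---|---|
| A: $q$ with probability $p$, otherwise $-q$ | $\min\{q,\ \lambda pq^3\}$ |
| B: $q$ with probability $p$, otherwise $0$ | $\max\{pq,\ \min\{q,\ \lambda pq,\ q^2\sqrt{\lambda p}\}\}$ |
| C: $\pm q$ with equal probabilities | $\min\{q,\ \lambda^{1/4}q^{3/2}\}$ |

In each case $\gamma=q$ gives $\Gamma_\lambda\le q$. The other bounds follow from these estimates of $\Phi=\Phi(X-\gamma)$.

- **Law A.** For $\gamma\le q/2$, the choice $s=q/4$ gives $\Phi\gtrsim pq^3$. For $\gamma=0$, only $s<q$ contributes, with gain $O(pq)$ and cost $\gtrsim q^{-2}$.
- **Law B.** For $\gamma\le pq/2$, the choice $s=1$ gives $\Phi\gtrsim pq$. For $\gamma\le q/4$, the choice $s=q/2$ gives $\Phi\gtrsim pq/(1+(\gamma+pq)/q^3)$. For $4pq\le\gamma\le q/4$, only $s<q-\gamma$ contributes, with gain $O(pq)$ and cost $\gtrsim1+\gamma/q^3$.
- **Law C.** Let $\gamma_*=\min(q/16,\lambda^{1/4}q^{3/2})$. For $\gamma\le\gamma_*$, the choice $s=q^2/(8\gamma_*)$ gives $D\ge\gamma_*$ and $C\lesssim\lambda$. For $0<\gamma\le q/2$, we have $J/C\le q^3$, and $D>0$ forces $s\le q^2/\gamma$. Thus $\Phi\le q^6/\gamma^3$ by Property 2.

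Finally, call an algorithm *irrevocable* if it creates children only of its current parent, replaces the parent only by one of these children, and outputs its last parent. Its tests are arbitrary. All the algorithms of [9] are irrevocable.

**Theorem 4: cost of irrevocable acceptance.** *Let $0<q\le2^{-8}$, and let $X=\pm q-q^{3/2}$ with equal probabilities. Any irrevocable algorithm gains at most $q^{5/2}T$ in expectation from $T$ evaluations, whereas $v_1\gtrsim q^{3/2}/\log^2(1/q)$.*

**Proof:** Put $a=q^{3/2}$. Fix a potential child $e$. Let $T_e$ count its evaluations before it is accepted, or before the end of the run. Let $p_\pm$ be its acceptance probability given $X_e=\pm q-a$.

Under these two conditions, the histories stopped at acceptance have Kullback–Leibler divergence $2q^2\,\mathbb E[T_e\mid X_e=-q-a]$, by the chain rule with the other effects fixed and then averaged. The divergence dominates the squared Hellinger distance, so

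$$(\sqrt{p_+}-\sqrt{p_-})^2\le4q^2\,\mathbb ET_e.$$

With $y=p_++p_-$, the expected contribution of $e$ to the output is

$$\tfrac12\big(q(p_+-p_-)-ay\big)\le\tfrac12\big(q\sqrt{2y}\,|\sqrt{p_+}-\sqrt{p_-}|-ay\big)\le q^4\,\mathbb ET_e/a,$$

where the last step maximizes over $y$. Since $\sum_eT_e\le T$, the first claim follows.

For $\gamma\le a/2$ and $s=\sqrt q/8$, the variable $X-\gamma$ has $D(s)\ge a/2$ and $C(s)\lesssim1$. So $\Gamma_1\gtrsim a$, and Theorem 2 gives the second claim. $\square$

## 5 Conclusion

For i.i.d. bounded mutation effects and Gaussian noise, Eq. 2 gives the optimal progress rate up to polylogarithmic factors.

- **Choice of $\lambda$.** The frequency and size of good mutations do not determine it. Up to logarithms, law A has linear speed-up until $\lambda=1/(pq^2)$. Law B with $p>q^2$ has none until $\lambda=p/q^2$, and then a square-root speed-up. Law C has a fourth-root speed-up until it saturates.
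- **Placement of the tests.** Deciding irrevocably on each mutation can lose a polynomial factor. It is enough to undo visible regressions during the search and to validate occasional releases. Asymptotically, this needs no knowledge of the mutation law.

Our two bounds differ by a factor $O(L^6)$, and Theorem 3 gives no useful bound on its initial learning period. Crossover, and mutation laws which change with the program, are not covered.
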